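# The price of an unknown Bregman distance for monotone variational inequalities in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The speed of a Bregman extragradient method depends on a norm and on a strongly convex function, and the best pair depends on the operator. We ask how much is lost by a deterministic method that is told neither, when cost is counted in operator evaluations. For monotone Lipschitz operators on a bounded closed convex subset of a reflexive space, one method attains, at its last iterate, the $O(1/N)$ bound of every such pair simultaneously, up to a martingale constant of the set. This constant is bounded independently of $N$ on the unit ball of every UMD space. It is $O(\log m)$ on the simplex with $m$ vertices, where we show that this loss is optimal up to powers of $\log\log m$. For cocoercive equations in $L^2([0,1];Y)$, with $Y$ any reflexive space, we determine the optimal rate up to a factor $\log^2N$ in terms of a martingale inequality in the dual space. Finally, every number in $(0,1)$ is the optimal exponent for monotone Lipschitz problems on the unit ball of some uniformly convex space.

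**Keywords** Banach space · Bregman distance · Extragradient method · Martingale inequality · Oracle complexity · Variational inequality

**Mathematics Subject Classification** 47H05 · 47J20 · 46B09 · 65K15 · 90C60

## 1 Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real reflexive Banach space $\mathscr B$, and let $F:\mathcal C\to\mathscr B^*$. The variational inequality problem asks for $p\in\mathcal C$ with

$$\langle Fp,u-p\rangle\ge0,\quad\forall u\in\mathcal C.\tag{1}$$

For bounded $\mathcal C$, we measure the error of $x\in\mathcal C$ by
$$\operatorname{Gap}(x)=\max_{u\in\mathcal C}\langle Fx,x-u\rangle .$$
For $\mathcal C=\mathscr B$, problem (1) is the equation $Fp=0$, and we use the residual $\|Fx\|$.

The Bregman form of the extragradient method of Korpelevich (1976) is

$$\begin{cases}y_i=Proj^f_{\mathcal C}\big(\nabla f^*(\nabla f(x_i)-\tau Fx_i)\big),\\ x_{i+1}=Proj^f_{\mathcal C}\big(\nabla f^*(\nabla f(x_i)-\tau Fy_i)\big),\end{cases}\tag{BEGM}$$

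where $Proj^f_{\mathcal C}$ is the Bregman projection. Suppose that $f$ is $\sigma$-strongly convex for some norm and has oscillation $\Omega$ on $\mathcal C$, and that $F$ is monotone and $L_0$-Lipschitz for the same norm. Nemirovski (2004) showed that, with a suitable start and step size, the average $\bar y$ of $y_1,\dots,y_N$ satisfies

$$\sup_{u\in\mathcal C}\langle Fu,\bar y-u\rangle=O\Big(\frac{L_0\Omega}{\sigma N}\Big).\tag{2}$$

By monotonicity, the left side is at most $\operatorname{Gap}(\bar y)$, so Gap is the more demanding criterion.

Censor et al. (2011) replaced the second projection of the extragradient method by a projection onto a half-space. Wu et al. (2023) studied a Bregman version of this scheme in reflexive spaces, with two step sizes, and proposed the choice of $f$ as a source of faster convergence. Their Table 1 shows that this choice is delicate. On the simplex, the Euclidean distance needs fewer iterations in dimensions 20 and 50, while the Kullback–Leibler distance needs fewer in dimensions 80 and 120. This raises the following question.

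*Can one method, without being told the norm or the function $f$, match the best bound (2) available for the operator at hand? If not, what determines the loss?*

Earlier work adapts to less. Bach and Levy (2019) and Antonakopoulos et al. (2021) adapt to unknown regularity in a given geometry. Ene et al. (2021) and Ene and Nguyen (2022) use per-coordinate steps, which adapt to diagonal Euclidean norms. Srebro et al. (2011) and d'Aspremont et al. (2018) choose one function for a whole class of problems, and such a choice can be far from the best for a particular operator (Example 1). The closest work in spirit is that of Foster et al. (2017). They connect adaptive regret bounds in online learning with unconditional martingale differences (for short, **UMD**) and with decoupling inequalities. Their bounds correspond to the nonsmooth rate $N^{-1/2}$.

Our results are as follows.

- For monotone Lipschitz operators on a bounded set, one method competes with all norms and all strongly convex functions at once, at a price bounded by a martingale constant of the set (Theorem 1). The price is a dimension-free constant on the unit balls of $L^p$, Sobolev and Schatten spaces, $1<p<\infty$.
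- For cocoercive equations in $L^2([0,1];Y)$, with $Y$ reflexive, the optimal residual is $R_N^2/N$ up to a factor $\log^2N$, where $R_N$ is the best constant in a dual martingale inequality (Theorem 2). If $Y^*$ has cotype 2, then $R_N$ is equivalent to the $N$-step one-sided UMD constant of $Y^*$.
- For monotone Lipschitz operators, the price on the simplex with $m$ vertices is $(\log m)^{1+o(1)}$. For each $\theta\in(0,1)$ there is a uniformly convex space on whose unit ball the optimal rate drops from $N^{-1}$ to $N^{-\theta+o(1)}$ (Examples 2 and 3).

These results concern deterministic methods and count evaluations of $F$. The update rules come from minimax and separation arguments, and we make no claim about their arithmetic cost. We do not treat the pseudomonotone operators allowed by Wu et al.

## 2 Preliminaries

All Banach spaces are nonzero. Martingales are defined on finite probability spaces, $\varepsilon_t$ are independent random signs, and $c$ is a positive absolute constant that may change between occurrences. A *method* is a deterministic rule that produces points $x_1,x_2,\dots$ in $\mathcal C$, where $x_t$ is a function of $Fx_1,\dots,Fx_{t-1}$.

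Let $\mathcal K\subset\mathscr B$ be nonempty, bounded and convex. A *geometry on $\mathcal K$* is a continuous seminorm $|\cdot|$ on $\mathscr B$ for which some $f:\mathcal K\to[0,1]$ satisfies

$$f((1-s)x+sy)\le(1-s)f(x)+sf(y)-\tfrac12s(1-s)|x-y|^2\tag{3}$$

for all $x,y\in\mathcal K$ and $s\in[0,1]$. Put $|g|_*=\sup\{\langle g,d\rangle:|d|\le1\}\in[0,\infty]$. In this geometry, $F$ is

(i) *$L$-Lipschitz* if $|Fx-Fy|_*\le L|x-y|$ for all $x,y\in\mathcal C$;

(ii) *$L$-cocoercive* if $|Fx-Fy|_*^2\le L\langle Fx-Fy,x-y\rangle$ for all $x,y\in\mathcal C$.

An $L$-cocoercive operator is monotone and $L$-Lipschitz. In the setting of (2), multiplying the norm by $(\sigma/\Omega)^{1/2}$ gives a geometry on $\mathcal C$ with $L=L_0\Omega/\sigma$. Thus the benchmark (2) is $O(L/N)$.

Taking $s=1/2$ in (3) gives $|x-y|^2\le8$ on $\mathcal K$. In particular, a geometry on the closed unit ball satisfies

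$$|d|^2\le2\|d\|^2,\qquad\|g\|^2\le2|g|_*^2.\tag{4}$$

Every continuous Hilbertian seminorm with $|x|^2\le2$ on $\mathcal K$ is a geometry, with $f=\frac12|\cdot|^2$.

We use two constants. The first is

$$M_N(\mathcal K)=\sup_{(z_t)}\ \mathbb E\,\sup_{|\cdot|}\sum_{t=1}^N|z_{t+1}-z_t|^2,\qquad M_\infty=\sup_NM_N,$$

where $(z_t)$ runs over $\mathcal K$-valued martingales and $|\cdot|$ over geometries on $\mathcal K$. The geometry is chosen inside the expectation, so it may depend on the whole path.

For the second constant, put

$$\Gamma(g_1,\dots,g_N)^2=\inf_{|\cdot|}\sum_{t=1}^N|g_t|_*^2,$$

with the infimum over geometries on the unit ball of $\mathscr B$. By (4), and by using the geometry $|x|^2=2\sum\langle g_t,x\rangle^2/\sum\|g_t\|^2$, we have

$$\tfrac12\sum\|g_t\|^2\le\Gamma(g_1,\dots,g_N)^2\le\tfrac N2\sum\|g_t\|^2.\tag{5}$$

Let $R_N(\mathscr B)$ be the least $R$ such that

$$\mathbb E\Big\|\sum_{t=1}^Nh_t\Big\|^2\le R^2\,\mathbb E\,\Gamma(h_1,\dots,h_N)^2\tag{6}$$

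for all martingale difference sequences in $\mathscr B^*$, where $\mathbb Eh_1=0$ is understood. By (5), $0<R_N^2\le2N$.

The space $\mathscr B$ is *UMD with constant $\beta$* if $\mathbb E\|\sum\pm d_t\|^2\le\beta^2\mathbb E\|\sum d_t\|^2$ for all martingale difference sequences and all choices of signs. The $L^p$, Sobolev and Schatten spaces with $1<p<\infty$ are UMD (Hytönen et al. 2016).

**Lemma 1** (Fan 1953) *Let $\Phi_1,\dots,\Phi_k$ be real-valued convex lower semicontinuous functions on a compact convex set. If every convex combination of them has minimum at most $b$, then $\max_j\Phi_j$ has minimum at most $b$.*

**Lemma 2** (Lyapunov; see Diestel and Uhl 1977) *Let finitely many integrable real functions be given on a measurable set $I\subset[0,1]$, and let $(\pi_j)$ be a probability vector. There is a measurable partition $(I_j)$ of $I$ such that $\int_{I_j}\phi=\pi_j\int_I\phi$ for each given function $\phi$.*

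**Lemma 3** (Pisier 1975; Lindenstrauss and Tzafriri 1979, Theorem 1.e.9) *Suppose that $Y$ has modulus of convexity of power type $q\ge2$. Then so does $L^2([0,1];Y)$. Moreover, $\sum\mathbb E\|d_t\|^q\le C_Y\mathbb E\|\sum d_t\|^q$ for all martingale difference sequences in $Y$.*

The next lemma is in the spirit of Borwein et al. (2009).

**Lemma 4** *For every geometry on the unit ball there is a continuous $\varphi:\mathscr B\to\mathbb R$ that satisfies (3) on all of $\mathscr B$, with $0\le\varphi\le384\|\cdot\|^2$. Consequently, for all finite sequences $d_t\in\mathscr B$ and $g_t\in\mathscr B^*$,*

$$\sum|d_t|^2\le768\,\mathbb E\Big\|\sum\varepsilon_td_t\Big\|^2,\qquad\mathbb E\Big\|\sum\varepsilon_tg_t\Big\|^2\le768\sum|g_t|_*^2.\tag{7}$$

*Proof* On the ball, put
$$\psi(x)=\max\{0,\ f(x)+8\|x\|-2,\ 24\|x\|-14\},$$
and outside it put $\psi(x)=24\|x\|-14$. The last expression equals $\psi$ whenever $\|x\|>13/16$. Hence $\psi$ is locally convex, and therefore convex. Also $0\le\psi\le24\|\cdot\|$, and $\psi$ vanishes for $\|x\|\le1/8$. Thus

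$$\varphi(x)=\sum_{k\in\mathbb Z}4^k\psi(2^{-k}x)\le24\|x\|\sum_{2^k<8\|x\|}2^k\le384\|x\|^2$$

defines a continuous convex function.

For $1/4<\|x\|<3/4$ we have $\psi(x)=f(x)+8\|x\|-2$. So near each nonzero point, one term of the series satisfies (3). Therefore $s\mapsto\varphi(x+sd)-s^2|d|^2/2$ is locally convex wherever $x+sd\ne0$. At the possible exceptional point, its left derivative is at most its right derivative because $\varphi$ is convex. This proves (3) for $\varphi$.

Now $\mathbb E\varphi(x+\varepsilon d)\ge\varphi(x)+|d|^2/2$. Taking conjugates gives $\mathbb E\varphi^*(g+\varepsilon h)\le\varphi^*(g)+|h|_*^2/2$. Iterate these inequalities and use $\varphi(0)=\varphi^*(0)=0$ and $\varphi^*\ge\|\cdot\|^2/1536$ to obtain (7). □

The following identity underlies the potential-function analysis of Halpern's iteration (see Diakonikolas 2020). We apply it at running averages, as Cutkosky (2019) does for minimization.

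**Lemma 5** *For $x_t\in\mathscr B$ and $F_t\in\mathscr B^*$, put $z_t=tx_t-(t-1)x_{t-1}$ and $g_t=tF_t-(t-1)F_{t-1}$. Then, for every $u\in\mathscr B$,*

$$\sum_{t=1}^n\langle g_t,z_t-u\rangle=n\langle F_n,x_n-u\rangle+\sum_{t=2}^nt(t-1)\langle F_t-F_{t-1},x_t-x_{t-1}\rangle.$$

*Proof* Expansion gives
$$\langle g_t,z_t\rangle=t\langle F_t,x_t\rangle-(t-1)\langle F_{t-1},x_{t-1}\rangle+t(t-1)\langle F_t-F_{t-1},x_t-x_{t-1}\rangle .$$
Sum over $t$ and use $\sum g_t=nF_n$. □

## 3 Main results

### 3.1 One method for all geometries

In this subsection we assume the following.

**(C1)** $\mathscr B$ is reflexive, $\mathcal K$ is bounded and convex, and $\mathcal C\subset\mathcal K$ is nonempty, closed and convex. The choice $\mathcal K=\mathcal C$ is allowed.

**(C2)** $N\in\mathbb N\cup\{\infty\}$, and $M$ is a finite number with $M\ge M_N(\mathcal K)$.

**(C3)** $F:\mathcal C\to\mathscr B^*$ is monotone.

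We first find a substitute for the Bregman projection. For one known geometry, inequalities such as (8) are standard in optimistic online learning (Rakhlin and Sridharan 2013; Syrgkanis et al. 2015). We need one rule that satisfies (8) in all geometries. The passage to martingales by minimax duality follows Abernethy et al. (2009).

**Lemma 6** *Assume (C1) and (C2), and let $\lambda>0$. There is a rule $\mathcal R_\lambda$ that assigns a point $z_t\in\mathcal C$ to every history $(m_1,g_1,\dots,m_{t-1},g_{t-1},m_t)$ of elements of $\mathscr B^*$, such that*

$$\sum_{t=1}^n\langle g_t,z_t-u\rangle\le\frac54\lambda M+\frac1\lambda\sum_{t=1}^n|g_t-m_t|_*^2-\lambda\sum_{t=2}^n|z_t-z_{t-1}|^2\tag{8}$$

*for all finite $n\le N$, all sequences $(m_t,g_t)$, all $u\in\mathcal C$ and all geometries on $\mathcal K$.*

*Proof* The set of rules is a product of copies of $\mathcal C$. It is convex, and compact in the product of the weak topologies.

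A *scenario* $\omega$ consists of $n$, a sequence $(m_t,g_t)_{t\le n}$, a point $u$, and a geometry in which all $|g_t-m_t|_*$ are finite. Let $\Phi_\omega$ be the left side of (8) minus its right side. This is a convex lower semicontinuous function of the rule. By compactness and Lemma 1, it suffices to find a rule with $\mathbb E\Phi_\omega\le0$ for each finitely supported distribution of scenarios.

Fix such a distribution. Let $\mathcal H_t$ be the $\sigma$-field that records whether $t\le n$, together with $(m_1,g_1,\dots,m_t)$ if $t\le n$ and the whole scenario otherwise. These fields increase. Put
$$z_t=\mathbb E[u\mid\mathcal H_t].$$
This is a $\mathcal C$-valued martingale. On $\{t\le n\}$ it is a function of the history, so it defines a rule on the histories that occur. Extend the rule arbitrarily.

The variable $1_{\{t\le n\}}g_t$ is $\mathcal H_{t+1}$-measurable, and $1_{\{t\le n\}}m_t$ is $\mathcal H_t$-measurable. Hence

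$$\begin{aligned}\mathbb E\sum_{t\le n}\langle g_t,z_t-u\rangle&=\mathbb E\sum_{t\le n}\langle g_t-m_t,z_t-z_{t+1}\rangle\\&\le\mathbb E\sum_{t\le n}\Big(\frac1\lambda|g_t-m_t|_*^2+\frac\lambda4|z_{t+1}-z_t|^2\Big).\end{aligned}$$

Therefore $\mathbb E\Phi_\omega\le\frac54\lambda\big(\mathbb E\sum_{t\le n}|z_{t+1}-z_t|^2-M\big)\le0$. □

**Algorithm 1**

**Initialization:** Choose $\lambda_0>0$ and $x_0=z_0\in\mathcal C$. Put $\lambda=\lambda_0$ and $i=1$, and open a phase.

**Step 1.** Compute
$$y_i=\frac{(i-1)x_{i-1}+z_{i-1}}i,\qquad m_i=iFy_i-(i-1)Fx_{i-1}.$$

**Step 2.** Obtain $z_i$ by applying $\mathcal R_\lambda$ to the history of the current phase, which ends with $m_i$. Compute
$$x_i=\frac{(i-1)x_{i-1}+z_i}i,\qquad g_i=iFx_i-(i-1)Fx_{i-1}.$$

**Step 3.** Test whether
$$\max_{u\in\mathcal C}\sum_j\langle g_j,z_j-u\rangle\le6\lambda M,$$
where the sum runs over the current phase, including $i$. If so, accept $x_i$, increase $i$ by one and go to Step 1. Otherwise discard $z_i,x_i,g_i$, double $\lambda$, open a new phase at index $i$ and go to Step 2.

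**Remark 1** The algorithm is given no norm, Bregman function or Lipschitz constant. Its rules are fixed before $F$ is chosen.

**Theorem 1** *Assume (C1)–(C3). For every geometry on $\mathcal K$ in which $F$ is $L$-Lipschitz, and every finite $i\le N$, Algorithm 1 accepts $x_i$ after at most $2i+\lceil\log_2\max\{1,L/\lambda_0\}\rceil$ evaluations of $F$, and*

$$\operatorname{Gap}(x_i)\le\frac{12M\max\{\lambda_0,2L\}}i.$$

*Proof* Fix such a geometry. Then
$$|g_j-m_j|_*\le jL|x_j-y_j|=L|z_j-z_{j-1}|.$$
The one-step martingale from $(x+y)/2$ to $x$ or $y$ shows that $|x-y|^2\le4M$ on $\mathcal K$.

Suppose that $\lambda\ge L$, and apply (8) to the current phase. Its last sum absorbs every term of the preceding sum except the first, which is at most $4\lambda M$. So the test in Step 3 succeeds.

Thus rejections occur only while $\lambda<L$, which gives the evaluation count. It also shows that the values of $\lambda$ over all phases sum to at most $2\max\{\lambda_0,2L\}$. By Lemma 5 and monotonicity,

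$$i\operatorname{Gap}(x_i)\le\max_{u\in\mathcal C}\sum_{j=1}^i\langle g_j,z_j-u\rangle .$$

The accepted part of each phase contributes at most $6\lambda M$ to this sum, and the result follows. □

**Corollary 1** *The constant in Theorem 1 obeys the following bounds.*

1. *If $\mathcal K$ is the unit ball of a UMD space with constant $\beta$, then $M_\infty(\mathcal K)\le3072\beta^2$.*
2. *If $\mathcal K$ is the convex hull of $m$ points, then $M_\infty(\mathcal K)\le4\log m$.*
3. *If $\mathcal K$ is the unit ball of a space with modulus of convexity of power type $q$, then $M_N(\mathcal K)=O(N^{1-2/q})$.*

*Proof* Write $d_t=z_{t+1}-z_t$. The first inequality of (7) holds for every geometry on every path. Together with $\mathbb E\|\sum\varepsilon_td_t\|^2\le4\beta^2$, it gives statement 1.

For statement 2, choose barycentric coordinates for the last value of the martingale and take conditional expectations. This gives a martingale $\mu_t$ in the simplex. Since $|x-y|^2\le8$ on $\mathcal K$, we have $|d_t|^2\le2\|\mu_{t+1}-\mu_t\|_1^2$. Negative entropy is 1-strongly convex for $\|\cdot\|_1$ and has oscillation $\log m$, so $\mathbb E\sum\|\mu_{t+1}-\mu_t\|_1^2\le2\log m$.

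Statement 3 follows from (4), Hölder's inequality and Lemma 3. □

### 3.2 The optimal rate for cocoercive equations

Now let $\mathcal C=\mathscr B$, and let $\mathcal K$ be the unit ball. Define

$$e_N(\mathscr B)=\inf_{\text{methods}}\ \sup_F\|Fx_N\|,$$

where $F$ ranges over operators that have a zero in $\mathcal K$ and are 1-cocoercive in some geometry on $\mathcal K$.

The upper bound rests on a pathwise form of (6). We obtain it by Burkholder's method (see Beiglböck and Nutz 2014; Foster et al. 2017).

**Lemma 7** *Let $\mathscr B$ be reflexive, $N\in\mathbb N$ and $L>0$. There is a method such that*
$$\|Fx_N\|\le\frac{9LR_N(\mathscr B)^2\|p\|}N$$
*whenever $Fp=0$ and $F$ is $L$-cocoercive in some geometry on the unit ball.*

*Proof* Write $R=R_N(\mathscr B)$ and $V_N(g_1,\dots,g_N)=\|\sum g_t\|^2-R^2\Gamma(g_1,\dots,g_N)^2$. For $t<N$, put

$$V_t(g_1,\dots,g_t)=\sup\mathbb EV_N(g_1,\dots,g_t,h_{t+1},\dots,h_N),$$

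with the supremum over martingale difference sequences. Then $V_0=0$ by (6), and each $V_t$ is bounded below on bounded sets by (5).

Fix $\mathbf g=(g_1,\dots,g_{t-1})$ with $V_{t-1}(\mathbf g)<\infty$. Let $W(h)$ be the supremum of $\sum\pi_jV_t(\mathbf g,h^j)$ over finite convex combinations $\sum\pi_jh^j=h$. Concatenating martingales gives $W(0)\le V_{t-1}(\mathbf g)$. The function $W$ is concave and locally bounded below. It is finite because $W(h)+W(-h)\le2W(0)$. Hence it is continuous and has a supergradient $\zeta_t=\zeta_t(\mathbf g)\in\mathscr B^{**}=\mathscr B$ at zero. Thus
$$V_t(\mathbf g,h)\le V_{t-1}(\mathbf g)+\langle h,\zeta_t\rangle .$$
By induction, every sequence satisfies

$$\Big\|\sum g_t\Big\|^2\le R^2\Gamma(g_1,\dots,g_N)^2+\sum\langle g_t,\zeta_t\rangle.\tag{9}$$

The method is

$$z_t=-\frac{\zeta_t}{9LR^2},\qquad x_t=\frac1t\sum_{s\le t}z_s,\qquad g_t=tFx_t-(t-1)Fx_{t-1}.$$

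In a geometry where $F$ is $L$-cocoercive, put $\delta_1=0$ and $\delta_t=|Fx_t-Fx_{t-1}|_*$ for $t\ge2$. Let $b_t=|Fx_N|_*+\sum_{s>t}\delta_s$. Lemma 5 and cocoercivity give

$$Q:=Nb_N^2+\sum t(t-1)\delta_t^2\le L\sum\langle g_t,z_t-p\rangle .$$

Lemma 5 on the real line, with both sequences equal to $(b_t)$, gives $\sum(b_t-(t-1)\delta_t)^2=Q$. Moreover, $\sum(t-1)^2\delta_t^2\le Q$ and $|g_t|_*\le b_t+(t-1)\delta_t$. The triangle inequality in $\ell_2$ therefore yields $\sum|g_t|_*^2\le9Q$.

Substituting in (9), the terms containing $z_t$ and $\zeta_t$ cancel. We are left with
$$N^2\|Fx_N\|^2\le-9LR^2N\langle Fx_N,p\rangle,$$
which proves the lemma. □

For the lower bound we use a resisting oracle (Nemirovski and Yudin 1983). The map constructed next plays the role of the smoothed maximum in Guzmán and Nemirovski (2015), but it need not be a gradient. Its definition includes a discrete form of the Volterra operator used in Example 1 of Wu et al. (2023). From now on, $\Lambda=\log(3N)$.

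**Lemma 8** *Let $T=\{w\in\mathbb R_+^N:\sum w_j\le1\}$. There is a map $w:\mathbb R^N\to T$ with the following properties.*

1. *$\langle w(u)-w(u'),u-u'\rangle\ge\|w(u)-w(u')\|_1^2/(15\Lambda^2)$.*
2. *If $u\le0$, then $w(u)=0$.*
3. *On the set where $|u_j-8|\le1/N$ for all $j\ge t$, the vector $w(u)$ is supported on $\{1,\dots,t\}$ and depends only on $u_1,\dots,u_t$.*
4. *If $u_N\ge7$, then $\sum_jw_j(u)=1$ and $\langle u,w(u)\rangle\ge1$.*

*Proof* Put $\delta=1/N$, $r=1+1/\Lambda$ and $\gamma=(2-r)/r\in(0,1)$. For $w\in T$, define

$$S_j=\delta^r+\sum_{s\ge j}w_s^r,\qquad A_j(w)=S_j^\gamma w_j^{r-1},\qquad G_j(w)=A_j(w)+w_j+2\sum_{s<j}w_s+3j\delta .$$

We have

$$A_j(w)\le S_j^{1/r}\le\delta+\sum_{s\ge j}w_s,\tag{10}$$

so $0\le G_j\le6$.

We first show that $G$ is strongly monotone. For $w$ with positive coordinates and $\eta\in\mathbb R^N$, put $Y_j=\sum_{s\ge j}w_s^{r-1}\eta_s$. Then

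$$\langle A'(w)\eta,\eta\rangle=(r-1)\sum_jS_j^\gamma w_j^{r-2}\eta_j^2+\gamma r\sum_jS_j^{\gamma-1}(Y_j-Y_{j+1})Y_j .$$

The weights $S_j^{\gamma-1}$ increase with $j$, and $(Y_j-Y_{j+1})Y_j\ge(Y_j^2-Y_{j+1}^2)/2$. Summation by parts, with $Y_{N+1}=0$, shows that the second sum is nonnegative.

For the first sum, note that
$$\sum_j\frac{w_j^r}{S_j}\le\sum_j\log\frac{S_j}{S_{j+1}}\le\log(1+N^2)\le2\Lambda .$$
Since $1-\gamma\le2/\Lambda$, Hölder's inequality gives

$$\sum_jS_j^{-\gamma}w_j^{2-r}=\sum_j(w_j^r/S_j)^\gamma\le N^{1-\gamma}(2\Lambda)^\gamma\le15\Lambda .$$

By the Cauchy–Schwarz inequality, $\langle A'(w)\eta,\eta\rangle\ge\|\eta\|_1^2/(15\Lambda^2)$. The linear part of $G$ has quadratic form $(\sum\eta_j)^2\ge0$. Integrating along segments and using continuity at the boundary, we obtain

$$\langle G(w)-G(w'),w-w'\rangle\ge\frac{\|w-w'\|_1^2}{15\Lambda^2},\quad\forall w,w'\in T.\tag{11}$$

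Define $w(u)$ as the solution $w\in T$ of

$$\langle G(w)-u,w'-w\rangle\ge0,\quad\forall w'\in T.\tag{12}$$

It exists by Brouwer's theorem and is unique by (11). Property 1 follows from (11), and property 2 follows from $G(0)\ge0$.

For property 3, solve (12) on the face of $T$ supported on $\{1,\dots,t\}$. The solution $w$ depends only on $u_1,\dots,u_t$. For $j>t$, inequality (10) gives
$$G_j(w)-G_t(w)\ge2\delta\ge u_j-u_t.$$
Moving all the mass of a vector $w'$ from coordinates $j>t$ to coordinate $t$ therefore cannot increase $\langle G(w)-u,w'\rangle$. Hence $w$ solves (12) on all of $T$.

For property 4, we have $u_N-G_N(w)\ge1$. If $\sum w_j<1$, adding mass to coordinate $N$ contradicts (12). Taking $w'$ to be the last basis vector gives $\langle u-G(w),w\rangle\ge1$, and $G\ge0$ completes the proof. □

**Lemma 9** *Let $\mathcal K$ be any nonempty bounded convex set, and fix $N$ and $a>0$. Suppose that an adversary chooses $h_t\in\mathscr B^*$ after seeing $x_1,\dots,x_t$, and that for every sequence of queries the following hold:*

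(a) *$|\langle h_s,x_t\rangle|\le a/(8N)$ for $t\le s\le N$;*

(b) *some $p\in\mathcal K$ satisfies $\langle h_t,p\rangle\le-a$ for all $t$;*

(c) *some geometry on $\mathcal K$ satisfies $|h_t|_*\le1$ for all $t$.*

*Then for every method there is an operator $F$ on $\mathscr B$, 1-cocoercive in a geometry from (c), with a zero $p\in\mathcal K$ and*

$$\langle Fx_N,x_N-p\rangle\ge\frac{a^2}{960\Lambda^2},\qquad-\langle Fx_N,p\rangle\ge\frac{a^2}{120\Lambda^2}.$$

*Proof* Put

$$u_j(x)=8+\frac8a\langle h_j,x\rangle,\qquad Fx=\frac a{120\Lambda^2}\sum_jw_j(u(x))h_j .$$

By (a) and property 3 of Lemma 8, $Fx_t$ can be computed from $h_1,\dots,h_t$ and is unaffected by later choices. So the adversary can answer every query consistently with the final operator.

Write $\eta=w(u(x))-w(u(y))$. Property 1 and (c) give

$$\langle Fx-Fy,x-y\rangle\ge\Big(\frac a{120\Lambda^2}\Big)^2\|\eta\|_1^2\ge|Fx-Fy|_*^2.$$

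Property 2 and (b) give $Fp=0$. Finally, $u_N(x_N)\ge7$ and $\langle h_j,x_N-p\rangle\ge au_j(x_N)/8$. Both estimates now follow from property 4 and (b). □

The next lemma turns a nearly extremal martingale for (6) into such an adversary.

**Lemma 10** *Let $Y$ be reflexive and $\mathscr B=L^2([0,1];Y)$. For every $N$ and every method, there is an operator $F$, 1-cocoercive in a geometry on the unit ball of $\mathscr B$, with a zero $p$ in that ball and*

$$\min\{\|Fx_N\|,\ \langle Fx_N,x_N-p\rangle\}\ge\frac{c\,R_N(Y)^2}{N\Lambda^2}.$$

*Proof* Put $R=R_N(Y)$ and $a=R/\sqrt{8N}$.

*Step 1: equalizing the martingale.* Choose martingale differences in $Y^*$ with $\mathbb E\|\sum h_t\|^2\ge\frac12R^2\mathbb E\Gamma^2>0$. For each outcome $\omega$, choose a geometry $|\cdot|_\omega$ with $\sum|h_t(\omega)|_{\omega,*}^2\le2\Gamma^2$. Choose a $Y$-valued variable $z$ with
$$\mathbb E\|z\|^2=1,\qquad\sum\mathbb E\langle h_t,z\rangle=\Big(\mathbb E\Big\|\sum h_t\Big\|^2\Big)^{1/2}.$$

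Let $s_t^2=\mathbb E|h_t|_{\omega,*}^2$ and $b_t=|\mathbb E\langle h_t,z\rangle|/s_t$, with $b_t=0$ when $s_t=0$. Then $\sum b_ts_t\ge\frac R2(\sum s_t^2)^{1/2}$, so $\sum b_t^2\ge R^2/4=2Na^2$. The integers $k_t=\lfloor b_t^2/a^2\rfloor$ therefore sum to at least $N$.

For $k_t\ge1$, let $J_t$ be uniform on $\{1,\dots,k_t\}$ and independent of everything else. Consider the variables

$$\pm\sqrt{k_t}\;1_{\{J_t=i\}}\,h_t/s_t,\qquad1\le i\le k_t,$$

in the lexicographic order of $(t,i)$. On $\{J_t=i\}$, all earlier variables are functions of $(J_s)$ and $h_1,\dots,h_{t-1}$. So this is again a martingale difference sequence. Choose the signs to make the expected pairing with $z$ equal to $-b_t/\sqrt{k_t}$. Keep the first $N$ variables and rename them $h_1,\dots,h_N$. They satisfy

$$\mathbb E|h_t|_{\omega,*}^2=1,\qquad\mathbb E\langle h_t,z\rangle\le-a.\tag{13}$$

*Step 2: hiding the martingale.* We copy its natural filtration into $[0,1]$, one level for each query. Before round $t$, every atom $E$ of $\sigma(h_1,\dots,h_{t-1})$ has been assigned a set $I_E$ of measure $\mathbb P(E)$, and these sets partition $[0,1]$.

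After seeing $x_t$, use Lemma 2 to split $I_E$ among the atoms $E'\subset E$ of the next level, with weights $\mathbb P(E'\mid E)$. Apply the lemma to the constant function and to all functions $\langle h_t(E'),x_r(\cdot)\rangle$ with $r\le t$. Define $\hat h_t=\sum_{E'}1_{I_{E'}}h_t(E')\in\mathscr B^*$. For $r\le t$,

$$\langle\hat h_t,x_r\rangle=\sum_E\int_{I_E}\Big\langle\sum_{E'\subset E}\mathbb P(E'\mid E)h_t(E'),\,x_r(s)\Big\rangle\,ds=0.$$

After round $N$, split once more to obtain a measure-preserving map $s\mapsto\omega(s)$ onto the probability space. Put $p(s)=z(\omega(s))$. Then $\|p\|=1$ and $\langle\hat h_t,p\rangle\le-a$.

*Step 3: the geometry.* Let $\varphi_\omega$ be the function given by Lemma 4 for $|\cdot|_\omega$. Set

$$|x|^2=\frac1{400}\int_0^1|x(s)|_{\omega(s)}^2\,ds,\qquad f(x)=\frac1{400}\int_0^1\varphi_{\omega(s)}(x(s))\,ds .$$

These satisfy (3), and $0\le f\le1$ on the unit ball of $\mathscr B$. By (13), $|\hat h_t|_*\le20$. Apply Lemma 9 to $\hat h_t/20$ and $a/20$. □

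**Theorem 2** *Let $Y$ be any reflexive Banach space and $\mathscr B=L^2([0,1];Y)$. For all $N\ge1$,*

$$\frac{c\,R_N(\mathscr B)^2}{N\log^2(3N)}\le e_N(\mathscr B)\le\frac{9R_N(\mathscr B)^2}N.$$

*The upper bound holds in every reflexive space.*

*Proof* The upper bound is Lemma 7. The measure spaces $[0,1]$ and $[0,1]^2$ are isomorphic, so $L^2([0,1];\mathscr B)$ is isometric to $\mathscr B$. Lemma 10, with $\mathscr B$ in place of $Y$, gives the lower bound. □

For a Banach space $Z$, let $\beta_N^-(Z)$ be the least $\beta$ such that
$$\mathbb E\Big\|\sum_{t=1}^Nh_t\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_{t=1}^N\varepsilon_th_t\Big\|^2$$
for all martingale difference sequences in $Z$, with the signs independent of $(h_t)$. Boundedness of these constants is one of the one-sided UMD properties of Garling (1990).

**Corollary 2** *Let $Y$ be reflexive, and suppose that $Y^*$ has cotype 2. There is $c_Y>0$ such that*

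$$\frac{c_Y\,\beta_N^-(Y^*)^2}{N\log^2(3N)}\le e_N\big(L^2([0,1];Y)\big)\le\frac{6912\,\beta_N^-(Y^*)^2}N.$$

*In particular, $e_N=N^{-1+o(1)}$ if and only if $\beta_N^-(Y^*)=N^{o(1)}$.*

*Proof* The space $\mathscr B^*=L^2([0,1];Y^*)$ has cotype 2, and $\beta_N^-(\mathscr B^*)=\beta_N^-(Y^*)$ by Fubini's theorem. In view of (7) and Theorem 2, it remains to show that $\Gamma(g_1,\dots,g_N)^2\le C_Y\mathbb E\|\sum\varepsilon_tg_t\|^2$.

Define $U:\ell_2^N\to\mathscr B^*$ by $Uv=\sum v_tg_t$. For a target of cotype 2, the 2-summing norm of $U$ is bounded by a constant times the Gaussian average of $(g_t)$, and Gaussian and Rademacher averages are equivalent (Diestel et al. 1995, Chapter 12). Pietsch's domination theorem (Theorem 2.12 there) thus gives a positive semidefinite matrix $S$ with
$$\|Uv\|^2\le v^\top Sv,\qquad\operatorname{tr}S\le C_Y\,\mathbb E\Big\|\sum\varepsilon_tg_t\Big\|^2 .$$
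The seminorm $|x|=\sup\{\langle Uv,x\rangle:v^\top Sv\le1\}$ is Hilbertian and at most $\|x\|$, so it is a geometry. It satisfies $|g_t|_*^2\le S_{tt}$, and summing over $t$ proves the claim. □

## 4 Examples

**Example 1** *No fixed Bregman function can replace Algorithm 1 in the comparison with (2).* Let $\mathcal C=\mathcal K$ be the unit ball of $\ell_p^d$, with $2<p<\infty$, and fix any geometry. By (7), some basis vector $\mathbf e_j$ satisfies $|\mathbf e_j|^2\le768d^{2/p-1}$. The monotone operator $Fx=x_j\mathbf e_j$ then has Lipschitz constant at least $d^{1-2/p}/768$ in this geometry. However, it is 1-Lipschitz in the geometry $x\mapsto|x_j|$.

So the bound (2) for any fixed function loses a power of $d$ on some operator. By Corollary 1, the loss of Algorithm 1 depends only on $p$.

The remaining examples use the classical dyadic decomposition of Rademacher and Menshov. Let $A_0\supset\dots\supset A_N$ be sets of coordinates, and put $A_t=\emptyset$ for $t>N$. Write $x(A)=\sum_{j\in A}x_j$ and $\ell=1+\lceil\log_2(N+1)\rceil$. Define

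$$D(x)^2=\sum_{[r,s)}|x(A_r\setminus A_s)|^2,$$

where the sum runs over the dyadic intervals of length at least 1 in $[0,2^{\ell-1})$. There are $\ell$ levels, and each interval $[t,2^{\ell-1})$ is a disjoint union of at most $\ell$ dyadic intervals. Hence

$$D(x)^2\le\ell\|x\|_1^2,\qquad D(x)^2\le4\ell\sum_t|x(A_t)|^2,\qquad|x(A_t)|^2\le\ell D(x)^2.\tag{14}$$

**Example 2** *Let $\mathcal C=\mathcal K$ be the simplex in $\mathbb R^m$, as in Example 2 of Wu et al. (2023). Let $P_m$ be the infimum of the numbers $P$ for which some method guarantees $\operatorname{Gap}(x_N)\le P/N$ for all $N\ge2$ and all monotone operators that are 1-Lipschitz in some geometry. For large $m$,*

$$\frac{c\log m}{(\log\log m)^5}\le P_m\le c^{-1}\log m.$$

*The lower bound uses only quadratic functions $f$.*

*Proof* The upper bound follows from Theorem 1, with $\lambda_0=1$, and Corollary 1.

For the lower bound, suppose that $m\ge(8N)^N$, and take $A_0$ of size $(8N)^N$. After seeing $x_t$, split $A_{t-1}$ into $8N$ equal parts. Choose a part $A_t$ with $x_t(A_t)\le1/(8N)$, and put $\langle h_t,x\rangle=-x(A_t)/\ell$.

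Conditions (a) and (b) of Lemma 9 hold with $a=1/\ell$ and with $p$ a vertex indexed by $A_N$. By (14), $D/\sqrt\ell$ is a Hilbertian geometry satisfying (c). Therefore $\operatorname{Gap}(x_N)\ge c/\log^4(3N)$ for some admissible operator. Take $N=\lfloor\log m/(2\log\log m)\rfloor$. □

**Example 3** *For every $\theta\in(0,1)$ there is a uniformly convex space with the following property. On its unit ball, the optimal worst-case value of $\operatorname{Gap}(x_N)$, over monotone operators that are 1-Lipschitz in some geometry, lies between*

$$\frac{c\,N^{-\theta}}{\log^4(3N)}\qquad\text{and}\qquad C_\theta N^{-\theta}$$

*for all $N\ge2$.*

*Proof* We interpolate with a Hilbert space, as in Pisier (1979). Consider complex vectors indexed by $\{-1,1\}^N$. Let $E_0$ carry the $\ell_1$ norm, and let $E_1$ carry the Hilbert norm

$$\|x\|_{E_1}^2=\frac1{N+1}\sum_A|x(A)|^2,$$

where $A$ runs over the cylinders obtained by fixing the first $t$ signs, $0\le t\le N$. Put $Y_N=[E_0,E_1]_\theta$ and $q=2/\theta$. Each basis vector has norm at most 1 in $Y_N$.

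The map $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$ has norm at most 1 on $\ell_\infty^2(E_0)$ and norm $2^{-1/2}$ on $\ell_2^2(E_1)$. Complex interpolation (Bergh and Löfström 1976, Theorems 4.1.2 and 5.1.2) gives

$$\Big\|\frac{x+y}2\Big\|^q+\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2$$

in $Y_N$. The same inequality holds in the $\ell_q$-sum $Y$ of these spaces, which we regard as a real space. By Lemma 3, $\mathscr B=L^2([0,1];Y)$ has modulus of convexity of power type $q$. Theorem 1 and Corollary 1 give the upper bound in $\mathscr B$.

Let $\omega$ be uniform on $\{-1,1\}^N$, and let $A_t$ be its cylinder of length $t$. Define functionals on the summand $Y_N$ by
$$\langle h_t,x\rangle=\operatorname{Re}\big(2x(A_t)-x(A_{t-1})\big),$$
and extend them by zero to the other summands. They form a martingale difference sequence. Evaluation at the basis vector indexed by $\omega$ gives $\|\sum h_t\|\ge N$.

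Interpolating the first two bounds in (14) gives $D(x)^2\le Q\|x\|^2$ on $Y_N$, where $Q=\ell(4N+4)^\theta$. Thus $D/\sqrt Q$, composed with the projection onto $Y_N$, is a geometry on the unit ball of $Y$. By the third bound in (14), $|h_t|_*^2\le9\ell Q$. Consequently,

$$R_N(Y)^2\ge\frac N{9\ell Q}\ge\frac{cN^{1-\theta}}{\log^2(3N)}.$$

Lemma 10 gives the lower bound. □

## 5 Conclusions

Whether a Bregman distance must be supplied to a method depends on martingale properties of the feasible set. For monotone Lipschitz problems on the unit ball of a UMD space, not knowing it costs only a constant factor in operator evaluations. On the simplex the factor is essentially $\log m$, and in a uniformly convex space almost the entire rate $N^{-1}$ can be lost.

For cocoercive equations in $L^2([0,1];Y)$, Theorem 2 determines the optimal rate for every reflexive $Y$, up to $\log^2N$. For monotone Lipschitz problems on the unit ball of such a space, we have shown only that the price lies between constant multiples of $R_N^2/\log^2(3N)$ and $M_N$. Closing this gap, and implementing the rules $\mathcal R_\lambda$ efficiently, remain open.

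## References

Abernethy J, Agarwal A, Bartlett PL, Rakhlin A (2009) A stochastic view of optimal regret through minimax duality. In: Proceedings of COLT

Antonakopoulos K, Belmega EV, Mertikopoulos P (2021) Adaptive extra-gradient methods for min-max optimization and games. In: Proceedings of ICLR. arXiv:2010.12100

Bach F, Levy KY (2019) A universal algorithm for variational inequalities adaptive to smoothness and noise. In: Proceedings of COLT. arXiv:1902.01637

Beiglböck M, Nutz M (2014) Martingale inequalities and deterministic counterparts. Electron J Probab 19

Bergh J, Löfström J (1976) Interpolation spaces. Springer, Berlin

Borwein J, Guirao AJ, Hájek P, Vanderwerff J (2009) Uniformly convex functions on Banach spaces. Proc Am Math Soc 137:1081–1091

Censor Y, Gibali A, Reich S (2011) The subgradient extragradient method for solving variational inequalities in Hilbert space. J Optim Theory Appl 148:318–335

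Cutkosky A (2019) Anytime online-to-batch, optimism and acceleration. In: Proceedings of ICML

d'Aspremont A, Guzmán C, Jaggi M (2018) Optimal affine-invariant smooth minimization algorithms. SIAM J Optim 28:2384–2405

Diakonikolas J (2020) Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In: Proceedings of COLT

Diestel J, Jarchow H, Tonge A (1995) Absolutely summing operators. Cambridge University Press, Cambridge

Diestel J, Uhl JJ (1977) Vector measures. American Mathematical Society, Providence

Ene A, Nguyen HL (2022) Adaptive and universal algorithms for variational inequalities with optimal convergence. In: Proceedings of AAAI. arXiv:2010.07799

Ene A, Nguyen HL, Vladu A (2021) Adaptive gradient methods for constrained convex optimization and variational inequalities. In: Proceedings of AAAI. arXiv:2007.08840

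Fan K (1953) Minimax theorems. Proc Natl Acad Sci USA 39:42–47

Foster DJ, Rakhlin A, Sridharan K (2017) ZigZag: a new approach to adaptive online learning. In: Proceedings of COLT. arXiv:1704.04010

Garling DJH (1990) Random martingale transform inequalities. In: Probability in Banach spaces 6. Birkhäuser, Boston

Guzmán C, Nemirovski A (2015) On lower complexity bounds for large-scale smooth convex optimization. J Complex 31:1–14

Hytönen T, van Neerven J, Veraar M, Weis L (2016) Analysis in Banach spaces, vol I. Springer, Cham

Korpelevich GM (1976) The extragradient method for finding saddle points and other problems. Ekon Mat Metody 12:747–756

Lindenstrauss J, Tzafriri L (1979) Classical Banach spaces II. Springer, Berlin

Nemirovski A (2004) Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J Optim 15:229–251

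Nemirovski A, Yudin D (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Pisier G (1975) Martingales with values in uniformly convex spaces. Isr J Math 20:326–350

Pisier G (1979) Some applications of the complex interpolation method to Banach lattices. J Anal Math 35:264–281

Rakhlin A, Sridharan K (2013) Optimization, learning, and games with predictable sequences. In: Advances in Neural Information Processing Systems 26

Srebro N, Sridharan K, Tewari A (2011) On the universality of online mirror descent. In: Advances in Neural Information Processing Systems 24. arXiv:1107.4080

Syrgkanis V, Agarwal A, Luo H, Schapire RE (2015) Fast convergence of regularized learning in games. In: Advances in Neural Information Processing Systems 28

Wu H, Xie Z, Li M (2023) An improved subgradient extragradient method with two different parameters for solving variational inequalities in reflexive Banach spaces. Comput Appl Math 42:254
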